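\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\tA}{\tilde A}
\newcommand{\tb}{\tilde b}
\newcommand{\tC}{\tilde C}
\newcommand{\tS}{\tilde\Sigma}

\title{Truncated total least squares is a minimax optimal\\ regularization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated total least squares (TTLS) is used for discrete ill-posed problems in which both the matrix and the right-hand side are inexact. We determine how close it comes to the true solution. For Gaussian errors, we find the minimax error over source sets up to constant factors, and we prove that TTLS attains it. No gap between singular values and no particular law of decay is assumed, and the two noise levels may have any ratio. We also find the best error of least squares filters such as the truncated SVD. For an $m\times n$ system their squared error is larger by a factor of order at most $m/n$, and this factor occurs. For arbitrary bounded errors, TTLS has the classical optimal order at every H\"older smoothness. Finally, we analyze a rule that selects the truncation level from the data, and a quantum-inspired algorithm that reads only sampled rows.
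{\small
\begin{description}
\item[{\bf Keywords:}] Truncated total least squares, discrete ill-posed problems, errors in variables, minimax optimality, quantum-inspired algorithm
\end{description}}
\end{abstract}

\section{Introduction}
Let $Ax=b$ be a discrete ill-posed system with $A\in\R^{m\times n}$ and $m\ge n$, of which only a perturbed version $\tC=[\tA,\,\tb]$ is known. The total least squares (TLS) problem \cite{GVL80,VHV91} is
\begin{equation*}
\min_{\xi,\,\Delta A,\,\Delta b}\ \|[\Delta A,\,\Delta b]\|_F\quad\text{s.t.}\quad(\tA+\Delta A)\xi=\tb+\Delta b .
\end{equation*}
To regularize it, one keeps the first $d$ right singular vectors of $\tC$ as the columns of a matrix $V_1$, separates the last row, and forms the truncated total least squares (TTLS) solution:
\begin{equation}\label{eq:ttls}
V_1=\begin{bmatrix}V_{11}\\ v_{21}\end{bmatrix},\qquad x_{\rm TTLS}=(V_{11}^T)^\dag v_{21}^T .
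\end{equation}

Fierro, Golub, Hansen and O'Leary \cite{FGHO97} study \eqref{eq:ttls} as a regularization method and compute its filter factors. Sima and Van Huffel \cite{SVH07} discuss the choice of $d$, and Xie, Xiang and Wei \cite{XXW19} give randomized algorithms. In \cite{ZWX22}, Zuo, Wei and Xiang approximate \eqref{eq:ttls} with the sampling techniques of \cite{FKV04,Tang19}. Their theorem bounds the distance to $x_{\rm TTLS}$ when all leading singular values are well separated. Their experiments on integral equations measure something more basic: the distance to the \emph{true} solution after random noise is added to $A$ and $b$. This leads to the questions of the present paper. How accurate is TTLS in that sense? Can another method do better? When does it pay to take the errors in the matrix into account?

We answer them for independent $N(0,\delta^2)$ errors. Suppose that the squared singular values of $A$ are of size $\bl_1\ge\dots\ge\bl_n$, and that $x=\psi(A^TA)w$ with $\|w\|\le1$. Put $\psi_j=\psi(\bl_j)$ and
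\begin{equation}\label{eq:Phi}
\nu_j=\frac{\delta^2}{\bl_j}+\frac{m\delta^4}{\bl_j^2},\qquad
\varphi_j=\min\Big\{\psi_j^2,\ \ n\psi_j^2\nu_j+(1+\psi_1^2)\sum_{i\le j}\nu_i\Big\},\qquad
\Phi=\max_j\varphi_j .
\end{equation}
Under the mild conditions of Assumption \ref{as:class}, the smallest worst-case squared error of \emph{any} method is of order $\Phi$, and TTLS attains it (Theorem \ref{th:minimax}). The smallest worst-case squared error of any least squares (LS) filter is of order
\begin{equation}\label{eq:Psi}
\Phi+\Psi,\qquad \Psi=\max_j\ \psi_j^2\min\{1,\,m\delta^2/\bl_j\}^2\ \le\ \frac mn\,\Phi
\end{equation}
(Theorem \ref{th:ls}). So the truncated SVD matches TTLS on square systems, while TTLS can have a polynomially better rate on tall systems. Both results rest on an error bound that holds for every individual pair $(A,x)$ (Theorem \ref{th:gauss}).

Several lines of earlier work are related. Gleser \cite{Gleser81} proves consistency of TLS as $m\to\infty$ with $n$ fixed. Park and O'Leary \cite{PO11} and Aishima \cite{Aishima23} extend this to TTLS when $A$ has a known exact rank. Minimax rates for noisy operators are obtained in \cite{EK01,CH05,HR08}. There the singular vectors, or a smoothness scale adapted to the operator, are known in advance, whereas here they are unknown. Agarwal, Shah and Shen \cite{ASS20} analyze the truncated SVD for noisy matrices of low rank, with the nonzero singular values above $\delta(\sqrt m+\sqrt n)$. Our bounds reach down to singular values of order $\delta(mn)^{1/4}$. This threshold, and the quantity $n\nu_j$, appear in the work of Cai and Zhang \cite{CZ18} on singular subspaces of low-rank matrices.

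The closest work is the recent preprint \cite{HDP27}. It gives minimax rates for \emph{prediction} with measurement error in terms of a latent covariance, and attains them with a thresholded iterated Tikhonov estimator. Its rates contain a classical term and a term for learning the eigenspaces. The same two effects are visible in \eqref{eq:Phi}, and we claim no priority for this distinction. Our subject is the recovery of the solution for a fixed matrix, and the TTLS method itself. TTLS truncates a subspace that depends on $\tb$, usually in the middle of a cluster of singular values. To our knowledge, no optimality theorem was available for it as a regularization method.

The main idea is to avoid estimating singular subspaces, which is impossible without gaps. We show that the TTLS error is governed by the action of the spectral projector on just two vectors. One of them is the null vector of $[A,\,b]$, along which the data are pure noise.

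Section \ref{sec:model} gives the error model and the sample model, and Section \ref{sec:alg} states the algorithms. Section \ref{sec:analysis} contains all theorems and proofs. Explicit rates are worked out in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $m\ge n\ge4$. We set $N=n+1$ and let $e$ be the last coordinate vector of $\R^N$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute, except that in statements about the class $\Pc$ they may depend on the number $\kappa$ of Assumption \ref{as:class}.

\section{Error model and sample model}\label{sec:model}
Let $b=Ax$, $C=[A,\,b]$ and $\Sigma=A^TA$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. Put $x_j=v_j^Tx$ and $s=1+\|x\|^2$.

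\begin{Assumption}\label{as:noise}
We observe $\tC=C+\delta G$, where $G$ has independent standard normal entries.
\end{Assumption}

If $A$ and $b$ have noise levels $\delta_A$ and $\delta_b$, we multiply $\tb$ by $\delta_A/\delta_b$. This only rescales $x$, and our constants do not depend on $\|x\|$. Dividing the data by $\delta$, \emph{we take $\delta=1$ until Section \ref{sec:ex}}. Define
\begin{equation*}
\nu(t)=\frac1t+\frac m{t^2},\qquad\text{so that}\qquad \nu(t)\le\nu(t/c)\le c^2\nu(t)\quad(c\ge1).
\end{equation*}
Let $c_0=10^{-6}$, and let $\tau_0\asymp\sqrt{mn}$ solve $n\nu(\tau_0)=c_0$. We make no attempt to optimize constants.

TLS solutions have heavy tails, so we use the loss
\begin{equation*}
\Ls(\hat x)=\min\{\|\hat x-x\|^2,\ s\}.
\end{equation*}
It equals the squared error unless $\hat x$ is worse than the zero vector.

\begin{Assumption}\label{as:class}
The class $\Pc$ consists of all pairs $(A,x)$ with
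\[
\bl_j/2\le\lambda_j\le2\bl_j\quad(1\le j\le n),\qquad x=\psi(\Sigma)w,\quad\|w\|\le1 .
\]
Here $\bl_1\ge\dots\ge\bl_n\ge0$, and $\psi$ is nondecreasing with $\psi(0)=0$. For some $\kappa\ge1$,
\[
\text{a) }\psi(2t)\le\kappa\psi(t)\text{ for all }t,\qquad
\text{b) }\psi_1\le\kappa(1+\psi_2),\qquad
\text{c) }\Phi\le\kappa\max_{j\le n/2}\varphi_j .
\]
\end{Assumption}

Indices with $\bl_j=0$ contribute zero to \eqref{eq:Phi} and \eqref{eq:Psi}. Condition a) covers H\"older and logarithmic source conditions. Conditions b) and c) are needed only for lower bounds. Condition b) holds if $\psi_1$ is bounded or if $\bl_2$ is comparable to $\bl_1$. Condition c) says that the problem is ill-posed. It holds if $\varphi_j=\psi_j^2$ at $j=\lfloor n/2\rfloor$, that is, if half of the components are lost in the noise. For power-law singular values it holds at every noise level.

The sampled algorithm uses the tree data structure of \cite{Tang19,ZWX22}.

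\begin{Assumption}\label{as:sample}
In time $O(\log m)$ we can read an entry of $\tC$, read $P_i=\|\tC_{i,:}\|^2/\|\tC\|_F^2$, or draw a row index $i$ with probability $P_i$.
\end{Assumption}

\section{Algorithms}\label{sec:alg}
Since $\E\,\tC^T\tC=C^TC+mI$, we specify the truncation by a level $\tau$ above the noise floor $m$. When no singular vector is kept, for instance when $\tau=\infty$, the solution is zero and $\|v_{21}\|=0$.

\begin{algorithm}[H]
\caption{TTLS at level $\tau$.}\label{alg:ttls}
\begin{algorithmic}[1]
\REQUIRE $\tC$ and $\tau>0$.
\ENSURE $x_\tau$.
\STATE Let $V_1$ contain the right singular vectors of $\tC$ with squared singular value above $m+\tau$.
\STATE Form $x_\tau=(V_{11}^T)^\dag v_{21}^T$.
\end{algorithmic}
\end{algorithm}

For a symmetric matrix $X$, let $T_\tau(X)$ be the sum of $\nu(t)$ over its eigenvalues $t>\tau/2$, counted with multiplicity. Let $c_1$ be a sufficiently large absolute constant.

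\begin{algorithm}[H]
\caption{TTLS with a level chosen from the data.}\label{alg:adapt}
\begin{algorithmic}[1]
\REQUIRE $\tC$.
\ENSURE $x_{\hat\tau}$.
\STATE Set $\hat\lambda=\|\tA\|^2-m$, $\pen(\infty)=0$ and
$\pen(\tau)=c_1\big[T_\tau(\tC^T\tC-mI)+\nu(\tau)\log(2+\hat\lambda/\tau)\big]$.
\STATE Take as candidates $\infty$ and all $\tau_i=2^i\tau_0$, $i\ge0$, with $\tau_i\le\hat\lambda$ and $\pen(\tau_i)\le1$.
\STATE Let $\hat\tau$ be a candidate that minimizes $(1-\|v_{21}\|^2)(1+\pen(\tau))$, where $v_{21}$ comes from Algorithm \ref{alg:ttls} at level $\tau$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Quantum-inspired TTLS at level $\tau$.}\label{alg:qi}
\begin{algorithmic}[1]
\REQUIRE $\tC$ as in Assumption \ref{as:sample}, $\tau>0$ and a sample size $p$.
\ENSURE $x_\tau^{\rm Qi}$.
\STATE Draw $i_1,\dots,i_p$ independently from $\{P_i\}$, and let $S$ have the rows $\tC_{i_t,:}/\sqrt{pP_{i_t}}$.
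\STATE Apply Algorithm \ref{alg:ttls} to $S$, with the same threshold $m+\tau$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg:ttls} is the classical method \eqref{eq:ttls}; the floor $m$ serves only to select $d$. Algorithm \ref{alg:adapt} needs the noise level, but no knowledge of $\psi$, $\|x\|$ or the $\lambda_j$. The first step of Algorithm \ref{alg:qi} is the row sampling stage of \cite{FKV04,ZWX22}. We omit their column sampling stage.
\end{remark}

\section{Algorithm analysis}\label{sec:analysis}
\subsection{Error estimates}\label{sec:upper}
Put
\[
J=[I,\,x],\qquad H=C^TC=J^T\Sigma J,\qquad z=\begin{bmatrix}-x\\1\end{bmatrix},\qquad y=J^Tx .
\]
Then $Hz=0$, $\|z\|^2=s$, $y^Tz=0$ and $z+y=se$.

Let $M$ be any symmetric $N\times N$ matrix, and let $\tau>0$. Let $V_1$ contain its orthonormal eigenvectors with eigenvalue above $\tau$, and let $\hat x$ be given by \eqref{eq:ttls}. Algorithms \ref{alg:ttls} and \ref{alg:qi} correspond to $M=\tC^T\tC-mI$ and $M=S^TS-mI$. Define
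\[
P=V_1V_1^T,\qquad Q=I-P,\qquad \alpha=\|Pz\|,\qquad\beta=\|Qy\| .
\]

\begin{Lemma}\label{le:geom}
If $\alpha+\beta\le\sqrt s/2$, then $s\|Qe\|\ge\sqrt s/2$ and $\|\hat x-x\|\le2\alpha+3\beta$. In all cases, $\Ls(\hat x)\le9(\alpha+\beta)^2$.
\end{Lemma}

\begin{proof}
If $\alpha+\beta>\sqrt s/2$, use $\Ls\le s$. Otherwise $sQe=z-Pz+Qy$ has norm at least $\sqrt s/2$. Since $1-\|v_{21}\|^2=\|Qe\|^2$, the matrix $V_{11}^TV_{11}=I-v_{21}^Tv_{21}$ is invertible. Let $\Pi$ be the orthogonal projector onto the range of $V_{11}$. From $V_1^Tz=v_{21}^T-V_{11}^Tx$ we get
\[
\hat x-x=(V_{11}^T)^\dag V_1^Tz-(I-\Pi)x .
\]
The first $n$ entries of $y$ form $x$, and those of $Py$ form a vector in the range of $V_{11}$. Hence $\|(I-\Pi)x\|\le\beta$. By the Sherman--Morrison formula,
\[
\|(V_{11}^T)^\dag V_1^Tz\|^2=\alpha^2+(e^TPz)^2/\|Qe\|^2 .
\]
Finally, $s\,e^TPz=\alpha^2-z^TQy$, so $|e^TPz|/\|Qe\|\le2(\alpha^2+\sqrt s\beta)/\sqrt s\le\alpha+2\beta$.
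\end{proof}

We measure the perturbation on a relative scale:
\[
E=M-H,\qquad D=(H+\tau I)^{-1/2},\qquad\epsilon=\|DED\| .
\]
Thus $\epsilon$ is the least number for which
\begin{equation}\label{eq:rel}
(1-\epsilon)(H+\tau I)\preceq M+\tau I\preceq(1+\epsilon)(H+\tau I),
\end{equation}
and it is nonincreasing in $\tau$. Split $x=x^-+x^+$ with $x^-=\sum_{\lambda_j\le4\tau}x_jv_j$, and set
\[
u_k=\sum_{\lambda_j>4\tau}\lambda_j^{-k}x_jv_j,\qquad h_k=J^\dag u_k\qquad(k\ge0).
\]
Note that $\|h_k\|\le\|u_k\|$ and $Ch_k=Au_k$. The next two lemmas use Sylvester equations in the manner of Davis and Kahan \cite{DK70}. The required separation comes from comparing different thresholds, so the spectrum itself needs no gap.

\begin{Lemma}\label{le:bias}
If $\epsilon\le1/10$ and $\|x^-\|^2\le s/4$, then
$\ \beta\le2\|x^-\|+4\sum_{k\ge1}\tau^{k-1/2}\|DEh_k\|$.
\end{Lemma}

\begin{proof}
By \eqref{eq:rel}, $\|MQ\|\le\tau$ and $\|D^{-1}Q\|\le2\sqrt\tau$. Since $(JJ^T)^{-1}=I-xx^T/s$, every $u\in\R^n$ satisfies
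\begin{equation}\label{eq:J}
J^Tu=J^\dag u+(x^Tu/s)\,y .
\end{equation}
We have $J^Tu_{k-1}=Hh_k=Mh_k-Eh_k$. Applying $Q$ and using \eqref{eq:J},
\[
\|QJ^Tu_{k-1}\|\le\tau\|QJ^Tu_k\|+\tau\frac{x^Tu_k}s\beta+2\sqrt\tau\|DEh_k\| .
\]
Multiply by $\tau^{k-1}$ and sum over $k\ge1$. As $\tau^kx^Tu_k\le4^{-k}\|x^+\|^2$ and $\tau^k\|u_k\|\to0$, this gives
\[
\|QJ^Tx^+\|\le\frac{\|x^+\|^2}{3s}\beta+2\sum_{k\ge1}\tau^{k-1/2}\|DEh_k\| .
\]
By \eqref{eq:J}, we also have $\|QJ^Tx^-\|\le\|x^-\|+\beta\|x^-\|^2/s$. The sum of these two bounds is at least $\beta$. The coefficient of $\beta$ in the sum is at most $\frac13+\frac{2\|x^-\|^2}{3s}\le\frac12$.
\end{proof}

Let $z_0=z/\sqrt s$ and $\Pi_0=I-z_0z_0^T$. Write
\[
M=K+wz_0^T+z_0w^T+\gamma z_0z_0^T,\qquad K=\Pi_0M\Pi_0,\quad w=\Pi_0Mz_0,\quad\gamma=z_0^TMz_0 .
\]
From now on $w$ denotes this vector. Let $L$ be the spectral projector of $K$ for $(-\infty,\tau/2]$. Put $w^+=(I-L)w$ and $f=K^\dag w^+$. Since $D$ commutes with $\Pi_0$, we have $\|D(K-H)D\|\le\epsilon$.

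\begin{Lemma}\label{le:var}
If $\epsilon\le1/10$, then $\alpha\le5\sqrt s\,\|f\|$ and $\|f\|\le3\epsilon$.
\end{Lemma}

\begin{proof}
From $D^{-1}z_0=\sqrt\tau z_0$ we get $|\gamma|\le\epsilon\tau$ and $\|Dw\|\le\epsilon\sqrt\tau$. Hence $w^T(K+\tau I)^{-1}w\le\epsilon^2\tau/0.9$. Expanding in the eigenvectors of $K$ gives
\[
\|Lw\|\le0.13\,\tau,\qquad0\le w^Tf\le\tau/30,\qquad\|f\|^2\le7\epsilon^2 .
\]
As $Lz_0=z_0$ and $\|LKL\|\le\tau/2$, it follows that
\[
ML=LML+w^+z_0^T,\qquad\|LML\|\le3\tau/4 .
\]
Multiply the identity on the left by $M^\dag P$, whose norm is at most $1/\tau$. We obtain
\[
\|PL\|\le\tfrac34\|PL\|+\|M^\dag Pw^+\| .
\]
Next, $Mf=w^++(w^Tf)z_0$ yields $\|M^\dag Pw^+\|\le\|f\|+\|PL\|/30$. Therefore $\|Pz_0\|\le\|PL\|\le5\|f\|$.
\end{proof}

\begin{Theorem}\label{th:det}
If $\epsilon\le1/10$, then $\Ls(\hat x)\lesssim\|x^-\|^2+s\epsilon^2$. In particular, let $\tC$ be any matrix with $\|\tC-C\|\le\Delta$, and let $\tau\ge441\Delta^2$. Then TTLS with the singular values above $\sqrt\tau$ retained satisfies
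\[
\Ls(x_{\rm TTLS})\lesssim\sum_{\lambda_j\le4\tau}x_j^2+\frac{s\Delta^2}\tau .
\]
\end{Theorem}

\begin{proof}
If $\|x^-\|^2>s/4$, there is nothing to prove. Otherwise combine Lemmas \ref{le:geom}--\ref{le:var} with
$\|DEh_k\|^2\le\epsilon^2\|D^{-1}h_k\|^2\le2\epsilon^2(4\tau)^{1-2k}\|x\|^2$.
For $M=\tC^T\tC$ we have $\epsilon\le2\Delta/\sqrt\tau+\Delta^2/\tau\le1/10$.
\end{proof}

\begin{remark}
Let $x$ lie in the range of $\Sigma^{r/2}$, and take $\tau\asymp\Delta^{2/(r+1)}$. Theorem \ref{th:det} then gives the error $O(\Delta^{r/(r+1)})$ as $\Delta\to0$, for every $r>0$. This order is optimal even for an exactly known operator \cite{EHN96}.
\end{remark}

Random errors allow a much finer estimate. Define
\begin{gather*}
W(\tau)=\nu(\tau)+\sum_{\lambda_j>\tau/4}\nu(\lambda_j),\\
R_1(\tau)=n\sum_{\lambda_j>4\tau}x_j^2\,\nu(\lambda_j)+sW(\tau),\qquad R(\tau)=\sum_{\lambda_j\le4\tau}x_j^2+R_1(\tau).
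\end{gather*}

\begin{Lemma}\label{le:count}
If $X$ is symmetric and $\|D(X-H)D\|\le1/10$, then $T_\tau(X)\lesssim W(\tau)$.
\end{Lemma}

\begin{proof}
Let $t_j$ and $\mu_j$ be the decreasing eigenvalues of $X$ and $H$. Then $0.9\le(t_j+\tau)/(\mu_j+\tau)\le1.1$. So $t_j>\tau/2$ implies $\tau/4<\mu_j\le4t_j/3$, and $T_\tau(X)\le2\sum_{\mu_j>\tau/4}\nu(\mu_j)$. From $CC^T=AA^T+bb^T$ we have $\mu_j\ge\lambda_j\ge\mu_{j+1}$. Hence the last sum is at most $\nu(\tau/4)+\sum_{\lambda_j>\tau/4}\nu(\lambda_j)$.
\end{proof}

Assumption \ref{as:noise} is in force from here on. Until Section \ref{sec:qi} we take $M=\tC^T\tC-mI$. Let $\Omega_\tau$ be the event $\epsilon\le1/20$. These events increase with $\tau$.

\begin{Lemma}\label{le:gauss}
For $\tau\ge\tau_0$ we have $\Pr(\Omega_\tau^c)\le3e^{-5n}$ and $\Pr(\Omega_\tau^c)\lesssim\nu(\tau)$. Moreover, for $k\ge1$,
\begin{equation}\label{eq:mom}
\E\,\tau^{2k-1}\|DEh_k\|^2\lesssim16^{-k}\,n\sum_{\lambda_j>4\tau}x_j^2\,\nu(\lambda_j).
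\end{equation}
Inequality \eqref{eq:mom} also holds with $D_AE_Au_k$ in place of $DEh_k$, where $D_A=(\Sigma+\tau I)^{-1/2}$ and $E_A=\tA^T\tA-mI-\Sigma$.
\end{Lemma}

\begin{proof}
We have $E=C^TG+G^TC+(G^TG-mI)$ and $\|DC^T\|\le1$. Let $U$ have $n$ orthonormal columns whose span contains the range of $C$. By the standard bounds for Gaussian matrices \cite[Theorem II.13]{DS01}, with probability at least $1-3e^{-t^2/2}$,
\[
\|U^TG\|\le2\sqrt N+t,\qquad\|G^TG-mI\|\le2\sqrt m(\sqrt N+t)+(\sqrt N+t)^2 .
\]
Take $t=\nu(\tau)^{-1/2}/300$. Then $t^2\ge10n$ and $300\,t\le\min\{\sqrt\tau,\tau/\sqrt m\}$. Thus
\[
\epsilon\le\frac{6t}{\sqrt\tau}+\frac{4\sqrt m\,t+4t^2}\tau<\frac1{20},
\]
which proves both probability bounds.

For a fixed vector $h$, we have $\E\|DC^TGh\|^2\le n\|h\|^2$, $\E\|G^TCh\|^2=N\|Ch\|^2$ and $\E\|(G^TG-mI)h\|^2=m(N+1)\|h\|^2$. Therefore
\begin{equation}\label{eq:mom0}
\tau\,\E\|DEh\|^2\lesssim n\big(\|Ch\|^2+(\tau+m)\|h\|^2\big).
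\end{equation}
For $h=h_k$ the right-hand side is $\lesssim n\sum_{\lambda_j>4\tau}\lambda_j^{2-2k}x_j^2\nu(\lambda_j)$. This proves \eqref{eq:mom}. The same computation applies to $\tA$.
\end{proof}

\begin{Theorem}\label{th:gauss}
For every $A$, every $x$ and every $\tau\ge\tau_0$, Algorithm \ref{alg:ttls} satisfies
\[
\E\,\Ls(x_\tau)\lesssim R(\tau).
\]
If $\|x^-\|^2\le s/4$, then also $\E[(\alpha^2+\beta^2)\mathbf 1_{\Omega_\tau}]\lesssim R(\tau)$.
\end{Theorem}

\begin{proof}
We may assume $\|x^-\|^2\le s/4$. The event $\Omega_\tau^c$ contributes $\lesssim s\nu(\tau)$ to the expected loss. By Lemma \ref{le:geom}, it therefore suffices to prove the second claim. For $\beta$, it follows from Lemma \ref{le:bias}, \eqref{eq:mom} and Minkowski's inequality.

For $\alpha$, put $g=\tC z_0$ and $B=\tC\Pi_0$. Since $Cz_0=0$, the vector $g=Gz_0$ is standard normal and independent of $B$. Moreover, $K=B^TB-m\Pi_0$ and $w=B^Tg$. Given $B$, the vector $w$ is therefore centered Gaussian with covariance $K+m\Pi_0$. So, given $B$,
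\begin{equation}\label{eq:chi}
\|f\|^2=\sum_{t_j>\tau/2}\nu(t_j)\,\xi_j^2,
\end{equation}
where the $t_j$ are the eigenvalues of $K$ and the $\xi_j$ are independent standard normal variables. The event $\|D(K-H)D\|\le1/10$ contains $\Omega_\tau$ and depends only on $B$. Lemmas \ref{le:var} and \ref{le:count} now give $\E[\alpha^2\mathbf 1_{\Omega_\tau}]\lesssim sW(\tau)$.
\end{proof}

\subsection{Minimax optimality}
The term $m/t^2$ in $\nu(t)$ is the price of not knowing the left singular vectors. The next lemma shows that every method must pay it.

\begin{Lemma}\label{le:fisher}
Let $Z\in\R^{n\times N}$ depend smoothly on a real parameter, with derivative $\dot Z$. Let $U$ be a uniformly distributed $m\times n$ matrix with orthonormal columns, independent of $G$. The Fisher information $\mathcal I$ of the observation $UZ+G$ satisfies
\[
\sqrt{\mathcal I}\le\sum_{i=1}^n\|\dot Z_{i,:}\|\,\min\Big\{1,\frac{10\|Z_{i,:}\|^2}{m-n+1}\Big\}^{1/2}.
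\]
\end{Lemma}

\begin{proof}
The score is linear in $\dot Z$. By the triangle inequality in $L^2$, we may assume that only row $i$ varies. Put $q=m-n+1$ and $\mu=Z_{i,:}^T/\sqrt q$. Form an $m\times N$ matrix from the other $n-1$ rows of $Z$ and from $q$ rows $\pm\mu^T$ with independent fair signs. Add standard Gaussian noise and call the result $Y$.

For every choice of signs, the noiseless matrix equals $U'Z$, where $U'$ has orthonormal columns. So if $O$ is an independent Haar orthogonal matrix, $OY$ has the law of $UZ+G$. Randomization cannot increase Fisher information. Hence $\mathcal I\le q\mathcal I_0$, where $\mathcal I_0$ is the information in one draw $\zeta$ from $\frac12N(\mu,I)+\frac12N(-\mu,I)$.

Revealing the sign shows $\mathcal I_0\le\|\dot\mu\|^2$. The score of $\zeta$ is $(\dot\mu^T\zeta)\tanh(\mu^T\zeta)-\dot\mu^T\mu$, and it has mean zero. For $\|\mu\|\le1$, we have $\E(v^T\zeta)^4\le10$ for all unit vectors $v$. In that case the Cauchy--Schwarz inequality gives
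$\mathcal I_0\le\E(\dot\mu^T\zeta)^2(\mu^T\zeta)^2\le10\|\dot\mu\|^2\|\mu\|^2$.
\end{proof}

We will use the lemma together with the inequality
\begin{equation}\label{eq:info}
\lambda\min\Big\{1,\frac\lambda{m-n+1}\Big\}\lesssim\frac1{\nu(\lambda)}+n .
\end{equation}
For $m\ge2n$ it follows from $1/\nu(\lambda)\asymp\lambda\min\{1,\lambda/m\}$. For $m<2n$, either $\lambda\le n$ or $\lambda\lesssim1/\nu(\lambda)$.

Put $\bar s=1+\psi_1^2$ and $\bl_{n+1}=\psi_{n+1}=0$. Call $j$ \emph{resolved} if $\bl_j>0$, $\bar s\sum_{i\le j}\nu_i\le\psi_j^2$ and $n\nu_j\le c_0/64^2$. The resolved indices form an initial segment $1,\dots,k_*$. Define
\[
\tau_*=\max\{\bl_{k_*}/64,\ 8\bl_{k_*+1}\}\ \text{ if }k_*\ge1,\qquad\tau_*=\infty\ \text{ if }k_*=0 .
\]

\begin{Theorem}\label{th:minimax}
Under Assumptions \ref{as:noise} and \ref{as:class},
\[
\inf_{\hat x}\ \sup_{\Pc}\E\,\Ls(\hat x)\ \asymp\ \sup_{\Pc}\E\,\Ls(x_{\tau_*})\ \asymp\ \Phi,
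\]
where the infimum is over all measurable functions of $\tC$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Since $k_*+1$ is not resolved, $\psi_{k_*+1}^2\lesssim\Phi$. This settles the case $k_*=0$. Let $k_*\ge1$, so that $\tau_*\ge\tau_0$. We show that
\begin{equation}\label{eq:RPhi}
R(\tau)\lesssim\Phi\qquad\text{for all }(A,x)\in\Pc\text{ and }\tau\in[\tau_*,2\tau_*].
\end{equation}
If $\lambda_j>\tau/4$, then $j\le k_*$. Also $\nu(\tau)\lesssim\nu_{k_*}$ and $s\lesssim\bar s$. Hence
\[
R_1(\tau)\lesssim\max_{j\le k_*}n\psi_j^2\nu_j+\bar s\sum_{i\le k_*}\nu_i\le2\Phi .
\]
By the definition of $\tau_*$, the inequality $\bl_j\le16\tau_*$ forces $\bl_j\le128\bl_{k_*+1}$. Condition a) then gives
\begin{equation}\label{eq:low}
\bl_j\le16\tau_*\ \Longrightarrow\ \psi_j^2\lesssim\Phi .
\end{equation}
This covers every $j$ with $\lambda_j\le4\tau$. So $\|x^-\|^2\lesssim\Phi$, which proves \eqref{eq:RPhi}. Now apply Theorem \ref{th:gauss}.

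\emph{Step 2: a family of problems.} By condition c), it suffices to bound the worst-case risk below by a constant times $\varphi_j$, for each $j\le n/2$ with $\psi_j>0$. Let $\Lambda={\rm diag}(\bl_i^{1/2})$, let $U$ be as in Lemma \ref{le:fisher}, and let $V$ be an orthogonal $n\times n$ matrix. In this proof $v_i$ denotes the $i$th column of $V$.

If $\psi_1\le2\kappa$, put $\rho=0$, $\chi=1$, $r=\min\{1,\psi_j\}$ and $\mathcal J=\{1,\dots,j\}$. For $a$ supported on $\mathcal J$ with $\|a\|\le r$, take $A=U\Lambda V^T$ and $x=Va$. This pair lies in $\Pc$.

If $\psi_1>2\kappa$, condition b) gives $\psi_1\le2\kappa\psi_2$. Then $\varphi_1\lesssim\varphi_2$, and we may assume $j\ge2$. Put $\rho=\chi=\psi_1/(4\kappa)$, $r=\psi_j/(16\kappa)$ and $\mathcal J=\{2,\dots,j\}$. For $a$ supported on $\mathcal J$ with $\|a\|\le r$, take
\[
A=U\Lambda(I-ae_1^T/\rho)V^T,\qquad x=V(\rho e_1+a).
\]
Here $b=\rho\bl_1^{1/2}Ue_1$ does not depend on $a$ or $V$. We check that this pair lies in $\Pc$. As $\|a\|\le\rho/4$, we have $9/16\le\lambda_i/\bl_i\le25/16$ when $\bl_i>0$, and $\lambda_i=0$ otherwise. The vector $x$ lies in ${\rm span}(v_1,\dots,v_j)$, an invariant subspace on which $\Sigma\succeq\bl_jI/2$. Also $\Sigma x=\bl_1\rho v_1$, so $(I-\Sigma/\bl_1)x=Va$. Hence the part of $x$ belonging to eigenvalues at most $\bl_1/2$ has norm at most $2r$. It follows that
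\[
\|\psi(\Sigma)^\dag x\|\le\frac{2r}{\psi(\bl_j/2)}+\frac{\|x\|}{\psi(\bl_1/2)}\le\frac18+\frac5{16}<1 .
\]

In both cases $r\gtrsim\psi_j$, $\chi^2\gtrsim\bar s$ and $x=V(\rho e_1+a)$. Also $C=UZ$, where $\|Z_{i,:}\|^2\le2\bl_i$ for $i\in\mathcal J$ and for $i>j$. The coordinate $a_i$ enters only row $i$ of $Z$, with a derivative of squared norm $\bl_i/\chi^2$.

Given an estimator $\hat x$, let $\bar x$ be its projection onto the ball of radius $2\sqrt{1+\rho^2}$. Then $\|\bar x-x\|^2\le16\Ls(\hat x)$ on the family. It remains to bound $\E\|\bar x-x\|^2$ below for two priors on $(V,a)$.

\emph{Step 3: unknown singular vectors.} We integrate by parts on the orthogonal group, an idea used by Wahl \cite{Wahl21} for principal subspaces. Let $a=re_j$, and let $V$ be Haar distributed. For $k>j$, rotate the pair $(v_j,v_k)$, so that $\dot v_j=v_k$, $\dot v_k=-v_j$ and $\dot x=rv_k$. Let $\mathcal S_k$ be the score of this rotation. Only rows $j$ and $k$ of $Z$ move, at speeds $\bl_j^{1/2}$ and $\bl_k^{1/2}$. By Lemma \ref{le:fisher} and \eqref{eq:info}, $\E\mathcal S_k^2\le\mathcal I_*$ for some $\mathcal I_*\lesssim1/\nu_j+n$.

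Put $\xi=(\bar x-x)/r$ and $\varrho^2=\E\|\xi\|^2$. The derivative of $\E[\xi^Tv_k\mid V]$ along the rotation has Haar average zero. This says that
\[
1+\E\,\xi^Tv_j=\E[(\xi^Tv_k)\mathcal S_k].
\]
Sum over $k=j+1,\dots,n$ and apply the Cauchy--Schwarz inequality:
\[
(n-j)(1-\varrho)\le\varrho\sqrt{(n-j)\mathcal I_*}.
\]
Since $n-j\ge n/2$, the risk is $\gtrsim r^2\varrho^2\gtrsim\psi_j^2\min\{1,n\nu_j\}$.

\emph{Step 4: unknown coefficients.} If $n\nu_j\ge1$, Step 3 already gives the bound $\psi_j^2\ge\varphi_j$. So assume $n\nu_j<1$. Let $V=I$, $\Theta_j=\sum_{i\in\mathcal J}\nu_i$ and $r_i^2=\nu_i\min\{\chi^2,r^2/\Theta_j\}$. For $i\in\mathcal J$, draw $a_i$ independently with density $r_i^{-1}\cos^2(\pi a_i/(2r_i))$ on $[-r_i,r_i]$. Then $\|a\|\le r$.

By Lemma \ref{le:fisher} and \eqref{eq:info}, the information about $a_i$ is at most $\mathcal I_i\lesssim1/(\chi^2\nu_i)\le r_i^{-2}$, uniformly in $a$. The prior has information $\pi^2/r_i^2$. The van Trees inequality \cite{GL95}, applied with the other coordinates fixed, gives
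\[
\E(e_i^T\bar x-a_i)^2\ge\frac1{\mathcal I_i+\pi^2/r_i^2}\gtrsim r_i^2 .
\]
Sum over $i$ and use $\Theta_j\ge\frac12\sum_{i\le j}\nu_i$. The risk is $\gtrsim\min\{\psi_j^2,\bar s\sum_{i\le j}\nu_i\}$. Together with Step 3, this is the required bound $\gtrsim\varphi_j$.
\end{proof}

\subsection{Comparison with least squares}
Let $\tS=\tA^T\tA$ and $x_{\rm LS}=\tA^\dag\tb$. An \emph{LS filter} is an estimator $F(\tS)x_{\rm LS}$ with $|F|\le1$. The function $F$ may depend on the data in any way. The truncated SVD, Tikhonov, iterated Tikhonov and Landweber methods are LS filters, whatever rule selects the regularization parameter.

\begin{Theorem}\label{th:ls}
Under Assumptions \ref{as:noise} and \ref{as:class},
\[
\inf_{\text{\rm LS filters }\hat x}\ \sup_\Pc\E\,\Ls(\hat x)\asymp\Phi+\Psi,
\]
and the truncated SVD attains this order. Moreover, $\Psi\le(m/n)\Phi$.
\end{Theorem}

\begin{proof}
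The last claim follows from $\min\{1,m^2/\bl_j^2\}\le(m/n)\min\{1,n\nu_j\}$. If $k_*=0$, then $\Psi\le\psi_1^2\lesssim\Phi$ and the zero vector is optimal. So let $k_*\ge1$.

\emph{Step 1: filter factors.} We use a form of the identity in \cite{FGHO97}. Fix $\tau\ge\tau_0$ and suppose $\alpha+\beta\le\sqrt s/2$. By \eqref{eq:ttls}, $(-x_\tau^T,1)^T$ is the shortest vector in the range of $Q$ with last entry $1$. So it equals $Qe/\|Qe\|^2$.

Take an orthonormal basis of the range of $Q$ consisting of eigenvectors $\zeta$ of $\tC^T\tC$. Let $\pi$ be the probability measure that puts mass $(e^T\zeta)^2/\|Qe\|^2$ at the eigenvalue $t\le m+\tau$ of $\zeta$. Let $\bar t$ be its mean. Let $P_A$ be the spectral projector of $\tS$ for $(m+3\tau,\infty)$, and put $Q_A=I-P_A$.

Let $(\sigma^2,v)$ be an eigenpair of $\tS$ in the range of $P_A$. The first $n$ rows of $\tC^T\tC\zeta=t\zeta$ give $(\sigma^2-t)v^T\zeta_{1:n}=-(e^T\zeta)\,\sigma^2v^Tx_{\rm LS}$. Hence
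\[
v^Tx_\tau=v^Tx_{\rm LS}\int\frac{d\pi(t)}{1-t/\sigma^2}.
\]
Thus $P_Ax_{\rm LS}=(I-\Theta)P_Ax_\tau$, where $\Theta$ is a function of $\tS$ whose eigenvalue $\theta\in[0,1]$ at $v$ satisfies
\begin{equation}\label{eq:theta}
\theta\ge\bar t/\sigma^2,\qquad\text{and}\qquad\theta\le2\bar t/\sigma^2\ \text{ if }\tau\ge m .
\end{equation}
The first bound is Jensen's inequality. The second uses $t/\sigma^2\le1/2$. On $\Omega_\tau$, the leading block of \eqref{eq:rel} also gives
\begin{equation}\label{eq:block}
\|(\tS-mI)Q_A\|\le3\tau,\qquad\|D_A^{-1}Q_A\|^2\le5\tau,\qquad\|\tS^{\dag}P_AD_A^{-1}\|^2\lesssim1/\tau .
\end{equation}

\emph{Step 2: the lower bound.} By Theorem \ref{th:minimax}, we may assume $\Psi\ge\Gamma\Phi$ for a large constant $\Gamma$. Then $m\ge\Gamma n$, so $\tau_0\le m$. Let $j$ attain the maximum in \eqref{eq:Psi}. Choose $A$ with $\lambda_i=\bl_i$ for all $i$, and take $x=\psi_jv_j$ and $\tau=\tau_*$. By \eqref{eq:low}, $\lambda_j>16\tau$.

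By Theorem \ref{th:gauss} and Markov's inequality, with probability at least $1/2$ both $\Omega_{\tau_0}$ and $\alpha+\beta\lesssim\sqrt\Phi$ hold. Since $s\ge\Psi\ge\Gamma\Phi$, Step 1 applies on this event. By \eqref{eq:rel} at level $\tau_0$, we have $\bar t\ge m/2$ and $v_j^T\tS v_j\le m+2\lambda_j$. By \eqref{eq:block}, $\|P_Av_j\|^2\ge1/2$. The Cauchy--Schwarz inequality gives
\[
\|\tS^\dag P_Av_j\|\ge v_j^T\tS^\dag P_Av_j\ge\frac{\|P_Av_j\|^4}{v_j^T\tS v_j}\ge\frac1{4(m+2\lambda_j)} .
\]
As $|1-F(\sigma^2)(1-\theta)|\ge\theta$, every LS filter satisfies $\|\hat x-x_\tau\|\ge\|\Theta P_Ax_\tau\|$. Therefore
\[
\|\hat x-x\|\ge\|\Theta P_Ax\|-2\|x_\tau-x\|\ge\frac{m\psi_j}{8(m+2\lambda_j)}-O(\sqrt\Phi)\gtrsim\sqrt\Psi .
\]

\emph{Step 3: the upper bound.} Take $\tau=\max\{\tau_*,m\}$ and the truncated SVD solution $P_Ax_{\rm LS}$. The function $R_1$ is nonincreasing, and $\|x^-\|^2\lesssim\Psi$ when $\tau=m$. So $R(\tau)\lesssim\Phi+\Psi$. By Lemma \ref{le:gauss} and Theorem \ref{th:gauss}, we may assume $\|x^-\|^2\le s/4$ and work on the event $\Omega_\tau\cap\{\alpha+\beta\le\sqrt s/2\}$. Its complement contributes $\lesssim R(\tau)$. On this event,
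\begin{equation}\label{eq:tsvd}
\|P_Ax_{\rm LS}-x\|\le(2\alpha+3\beta)+\|Q_Ax\|+\|\Theta P_Ax\| .
\end{equation}
Iterating $u_{k-1}=(\tS-mI)u_k-E_Au_k$ and using \eqref{eq:block}, we get
\[
\|Q_Ax\|\le\|x^-\|+\sqrt5\sum_{k\ge1}3^{k-1}\tau^{k-1/2}\|D_AE_Au_k\| .
\]
Next, $\|\tC Qz\|^2\le\|\tC z\|^2=s(m+\gamma)$, where $\gamma=\|g\|^2-m$. Hence
\[
\bar t=\frac{\|\tC Q(z+y)\|^2}{\|Q(z+y)\|^2}\lesssim m+|\gamma|+\frac{\tau\beta^2}s .
\]
Insert this in \eqref{eq:theta}, write $x=x^-+(\tS-mI)u_1-E_Au_1$, and use \eqref{eq:block} and $m\le\tau$. This yields
\[
\|\Theta P_Ax\|\lesssim\|x^-\|+m\|u_1\|+\sqrt\tau\|D_AE_Au_1\|+\frac{|\gamma|\sqrt s}\tau+\beta .
\]
We have $m^2\|u_1\|^2\lesssim\Psi$ and $\E\gamma^2/\tau^2=2m/\tau^2\le2\nu(\tau)$. Lemma \ref{le:gauss} and Theorem \ref{th:gauss} bound the other terms; the series converges in $L^2$ with ratio $3/4$. So the right-hand side of \eqref{eq:tsvd} has second moment $\lesssim\Phi+\Psi$ on the event.
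\end{proof}

\subsection{Choice of the truncation level}
The following proof uses the pattern of penalized model selection \cite{BM01}. Put $\ell(\tau)=\log(2+\lambda_1/\tau)$.

\begin{Theorem}\label{th:adapt}
For every $A\ne0$ and every $x$, Algorithm \ref{alg:adapt} satisfies
\[
\E\,\Ls(x_{\hat\tau})\lesssim\inf_{i\ge0}\big[R(\tau_i)+s\nu(\tau_i)\ell(\tau_i)\big]+s\nu(\lambda_1)+se^{-5n}.
\]
In particular, if $k_*\ge1$, its risk over $\Pc$ is $\lesssim\Phi+\bar s\,\nu_{k_*}\log(2+\bl_1/\bl_{k_*})+\bar se^{-5n}$.
\end{Theorem}

\begin{proof}
The last claim follows from the first one and \eqref{eq:RPhi}. We work on $\Omega_{\tau_0}$, whose complement contributes at most $3se^{-5n}$. On this event, \eqref{eq:rel} holds with $\epsilon\le1/10$ at every level $\tau\ge\tau_0$. Its leading block shows that $\log(2+\hat\lambda/\tau)\asymp\ell(\tau)$. It also shows that $\tau\le\lambda_1/2$ implies $\tau\le\hat\lambda$, which in turn implies $\tau\le2\lambda_1$.

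Suppose that the $j$th eigenvalue $t_j$ of $K$ exceeds $\tau/2$. By interlacing and \eqref{eq:rel}, the $j$th eigenvalue of $M$ lies in $[t_j,5t_j/3]$. Hence $T_\tau(K)\le3T_\tau(M)$. For large $c_1$, this and Lemma \ref{le:count} give
\begin{equation}\label{eq:pen}
1200\big[2T_\tau(K)+48\nu(\tau)\ell(\tau)\big]\le\pen(\tau)\lesssim W(\tau)+\nu(\tau)\ell(\tau).
\end{equation}

The weights in \eqref{eq:chi} are at most $4\nu(\tau)$, and $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$. Thus $\E\exp\{(\|f\|^2-2T_\tau(K))/(16\nu(\tau))\}\le1$. Consequently
\[
\E\big(\|f\|^2-2T_\tau(K)-48\nu(\tau)\ell(\tau)\big)_+\le16\nu(\tau)e^{-3\ell(\tau)} .
\]
Write $\alpha_\tau$ for $\alpha$ at level $\tau$, and set $\Xi=\sum_{\tau_i\le2\lambda_1}(48\alpha_{\tau_i}^2-s\,\pen(\tau_i))_+$. Lemma \ref{le:var} and \eqref{eq:pen} give
\begin{equation}\label{eq:Xi}
\E[\Xi\mathbf 1_{\Omega_{\tau_0}}]\lesssim s\sum_{\tau_i\le2\lambda_1}\nu(\tau_i)(\tau_i/\lambda_1)^3\lesssim s\nu(\lambda_1).
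\end{equation}

Fix $\tau=\tau_i$ and put $R^*=R(\tau)+s\nu(\tau)\ell(\tau)$. We may assume that $R^*/s$ is below a small constant. If $\tau\le\lambda_1/2$, then $\tau$ is a candidate by \eqref{eq:pen}. Otherwise $\|x\|^2\le R^*$, and we replace $\tau$ by the candidate $\infty$, for which $\alpha=0$ and $\beta^2=s\|x\|^2\lesssim R^*$. In both cases,
\begin{equation}\label{eq:oracle}
\E\big[(\alpha^2+\beta^2+s\,\pen(\tau))\mathbf 1_{\Omega_{\tau_0}}\big]\lesssim R^* .
\end{equation}
By \eqref{eq:Xi} and \eqref{eq:oracle}, it suffices to show that $\Ls(x_{\hat\tau})\lesssim\alpha^2+\beta^2+s\,\pen(\tau)+\Xi$. This is trivial unless $\alpha+\beta\le\sqrt s/2$ and $\Xi\le s$, so assume both.

Let a hat denote the value at level $\hat\tau$. Then $48\hat\alpha^2\le s\,\pen(\hat\tau)+\Xi\le2s$. Define
\[
q=s^2(1-\|v_{21}\|^2)=\|Q(z+y)\|^2=s-\alpha^2+\beta^2+2y^TQz .
\]
We have $s/4\le q\le9s/4$. If $\hat\tau\ge\tau$, then $\hat q\ge q$. If $\hat\tau<\tau$, then $\sqrt{\hat q}\ge\sqrt s-\hat\alpha-\beta\ge\sqrt s/4$. So $\hat q\ge s/16$, and the choice of $\hat\tau$ gives
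\[
\hat q+\tfrac1{16}s\,\pen(\hat\tau)\le q+\tfrac94s\,\pen(\tau).
\]
The difference $\hat Q-Q$ equals $\hat QP$ or $-Q\hat P$. Hence $|y^T(\hat Q-Q)z|\le\hat\beta\alpha+\beta\hat\alpha$. Combining these inequalities,
\[
\hat\beta^2+2\hat\alpha^2\le\beta^2+2\hat\beta\alpha+2\beta\hat\alpha+\tfrac94s\,\pen(\tau)+\tfrac1{16}\Xi .
\]
Thus $\hat\alpha^2+\hat\beta^2\lesssim\alpha^2+\beta^2+s\,\pen(\tau)+\Xi$, and Lemma \ref{le:geom} completes the proof.
\end{proof}

\subsection{The quantum-inspired algorithm and its complexity}\label{sec:qi}
Sampling leaves the bias term of Theorem \ref{th:gauss} unchanged and multiplies the other terms by one explicit factor.

\begin{Theorem}\label{th:qi}
Let $\mathcal F=\|C\|_F^2+mN$ and $\omega=\big(1+\frac{\mathcal F}{np}\big)\log^2m$. If $n\omega\nu(\tau)$ is below a small absolute constant, then with probability at least $0.9$,
\[
\Ls(x_\tau^{\rm Qi})\lesssim\sum_{\lambda_j\le4\tau}x_j^2+\omega R_1(\tau).
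\]
\end{Theorem}

\begin{proof}
We may assume $\|x^-\|^2\le s/4$. Now $M=S^TS-mI$ and $E=E_0+E_1$, where $E_0=\tC^T\tC-mI-H$ and $E_1=S^TS-\tC^T\tC$. We discard fewer than ten events, each of probability at most $0.01$. By Lemma \ref{le:gauss} and Markov's inequality, we may assume $\|DE_0D\|\le1/20$ and $\|\tC\|_F^2\le100\mathcal F$.

Given $\tC$, the matrix $DE_1D$ is a sum of $p$ independent centered terms. Each has norm at most $b_*\lesssim\mathcal F/(p\tau)$. The sum of their expected squares has norm at most
\[
v_*\lesssim\frac{\mathcal F}{p\tau}\|D\tC^T\tC D\|\lesssim\frac{\mathcal F\nu(\tau)}p .
\]
The matrix Bernstein inequality \cite{Tropp12} bounds $\Pr(\|DE_1D\|\ge t)$ by $2N\exp(-t^2/(2v_*+2b_*t/3))$. Since $\mathcal F\nu(\tau)\log m/p\le n\omega\nu(\tau)$, we may assume $\epsilon\le1/10$.

For a fixed vector $h$, we have $\E[\|E_1h\|^2\mid\tC]\le\|\tC\|_F^2\|\tC h\|^2/p$ and $\E\|\tC h\|^2=\|Ch\|^2+m\|h\|^2$. So \eqref{eq:mom0} and \eqref{eq:mom} hold with $n\omega$ in place of $n$, if the expectation is restricted to $\|\tC\|_F^2\le100\mathcal F$. Lemma \ref{le:bias} and Markov's inequality give $\beta^2\lesssim\|x^-\|^2+\omega R_1(\tau)$.

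Let row $i$ be drawn $k_i$ times, and put $\eta_i=k_i/(pP_i)$. With $B$ and $g$ as in Theorem \ref{th:gauss},
\[
K=\sum_i\eta_iB_{i,:}^TB_{i,:}-m\Pi_0,\qquad w=\sum_i\eta_ig_iB_{i,:}^T .
\]
The key point is that $\|\tC_{i,:}\|^2=\|B_{i,:}\|^2+g_i^2$ does not depend on the sign of $g_i$. Condition on $B$, on all $|g_i|$ and on the sampled indices. Then $K$ is fixed, and the signs of the $g_i$ are still independent and fair. The conditional mean of $\|f\|^2$ is therefore
\begin{equation}\label{eq:signs}
\sum_i\eta_i^2g_i^2\|K^\dag(I-L)B_{i,:}^T\|^2\le\Big(\max_i\eta_ig_i^2\Big)T_\tau(K).
\end{equation}

By scalar tail bounds and a union bound, we may assume $k_i\lesssim pP_i+\log m$ and $g_i^2\lesssim\log m$ for all $i$. We may also assume $g_i^2/\|\tC_{i,:}\|^2\lesssim(\log m)/n$. This is trivial if $N\le8\log(100m)$. Otherwise it follows from $\Pr(\|\tC_{i,:}\|^2\le N/4)\le\Pr(\chi_N^2\le N/4)\le e^{-N/8}$. Hence
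\[
\eta_ig_i^2\lesssim g_i^2+\frac{\mathcal F\log m}p\cdot\frac{g_i^2}{\|\tC_{i,:}\|^2}\lesssim\omega .
\]
Apply Markov's inequality conditionally to \eqref{eq:signs}, and then Lemmas \ref{le:var} and \ref{le:count}. We get $\alpha^2\lesssim s\omega W(\tau)$. Lemma \ref{le:geom} finishes the proof.
\end{proof}

The costs are as follows.
\begin{enumerate}[(1)]
\item Algorithms \ref{alg:ttls} and \ref{alg:adapt} are dominated by the SVD, which takes $O(mn^2)$ flops. When $\|v_{21}\|<1$, the solution is $V_{11}v_{21}^T/(1-\|v_{21}\|^2)$ and takes $O(nd)$ more.
\item Algorithm \ref{alg:qi} takes time $O(np\log m)$ to form $S$, and $O(np\min\{n,p\})$ flops for its SVD.
\end{enumerate}
We always have $R_1(\tau)\lesssim sn\nu(\tau)$. So, for small $\varepsilon$ with $n\nu(\tau)\log^2m\le\varepsilon^2$, the choice
\[
p=\big\lceil\varepsilon^{-2}\mathcal F\,\nu(\tau)\log^2m\big\rceil
\]
gives $\Ls(x_\tau^{\rm Qi})\lesssim\|x^-\|^2+\varepsilon^2s$. In contrast to \cite{ZWX22}, this guarantee concerns the true solution and assumes no gaps.

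\section{Examples}\label{sec:ex}
We restore the noise level $\delta$. In the first two examples $\psi(t)=t^{r/2}$ and $mn\delta^4\le1$, and constants depend on $a,r>0$. Each term of $\Phi$ is obtained by maximizing the corresponding term of \eqref{eq:Phi} over $j$.

\begin{Example}[Power-law decay]
Let $\bl_j=j^{-2a}$ and $\delta\ge n^{-(ar+a+1/2)}$. Then
\[
\Phi\asymp\delta^{\frac{4ar}{2ar+2a+1}}+(m\delta^4)^{\frac{2ar}{2ar+4a+1}}+(n\delta^2)^{\min\{r,1\}}+(mn\delta^4)^{\min\{r/2,1\}} .
\]
The first term is the classical rate for an exact matrix. If $n^{-2a}\le m\delta^2\le1$, then $\Psi\asymp(m\delta^2)^{\min\{r,2\}}$.

For instance, let $a=r=1$, $m=n^2$ and $\delta^2=n^{-5/2}$. The worst-case squared error of TTLS is of order $n^{-6/7}$, while that of the best LS filter is of order $n^{-1/2}$.

For power laws, $\nu_k\log(2+\bl_1/\bl_k)\lesssim\sum_{i\le k}\nu_i$. So when $k_*\ge1$, Algorithm \ref{alg:adapt} has risk $\lesssim\Phi+e^{-5n}$. It adapts to $a$ and $r$ with no logarithmic loss.
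\end{Example}

\begin{Example}[Exponential decay]
Let $\bl_j=e^{-2aj}$ and $\delta\ge e^{-a(r+1)n/2}$. Then
\[
\Phi\asymp\delta^{\frac{2r}{r+1}}+(m\delta^4)^{\frac r{r+2}}+(n\delta^2)^{\min\{r,1\}}+(mn\delta^4)^{\min\{r/2,1\}} .
\]
\end{Example}

\begin{Example}[The largest gain]
Let $\bl_1=m\delta^2$, $\bl_2=0$ and $\psi(t)=\sqrt{t/\bl_1}$. Then $\Phi\asymp n/m$ and $\Psi=1$. Thus the factor $m/n$ in Theorem \ref{th:ls} cannot be improved.
\end{Example}

\section{Conclusions}\label{sec:concl}
For discrete ill-posed problems with Gaussian errors in the matrix and the right-hand side, no method improves on TTLS over a source set by more than a constant factor. The loss incurred by LS filters is exactly of order $\Psi$, and it can matter only for overdetermined systems. The error bound survives a data-driven choice of the level and length-squared sampling of the rows.

Some questions remain open. The sharp rates are proved for Gaussian errors with known noise levels; for other errors we have only Theorem \ref{th:det}. We do not know whether the factor $\omega$ in Theorem \ref{th:qi} is optimal. The constants in Algorithm \ref{alg:adapt} come from the proofs and have not been calibrated numerically.

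\begin{thebibliography}{99}\small
\bibitem{ASS20} A. Agarwal, D. Shah, D. Shen, On model identification and out-of-sample prediction of principal component regression: applications to synthetic controls, arXiv:2010.14449.
\bibitem{Aishima23} K. Aishima, Strong consistency of an estimator by the truncated singular value decomposition for an errors-in-variables regression model with collinearity, arXiv:2311.17407.
\bibitem{BM01} L. Birg\'e, P. Massart, Gaussian model selection, J. Eur. Math. Soc. 3 (2001) 203--268.
\bibitem{CZ18} T. T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018) 60--89.
\bibitem{CH05} L. Cavalier, N. W. Hengartner, Adaptive estimation for inverse problems with noisy operators, Inverse Problems 21 (2005) 1345--1361.
\bibitem{DS01} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317--366.
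\bibitem{DK70} C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1--46.
\bibitem{EK01} S. Efromovich, V. Koltchinskii, On inverse problems with unknown operators, IEEE Trans. Inform. Theory 47 (2001) 2876--2894.
\bibitem{EHN96} H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.
\bibitem{FGHO97} R. D. Fierro, G. H. Golub, P. C. Hansen, D. P. O'Leary, Regularization by truncated total least squares, SIAM J. Sci. Comput. 18 (1997) 1223--1241.
\bibitem{FKV04} A. Frieze, R. Kannan, S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM 51 (2004) 1025--1041.
\bibitem{GL95} R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.
\bibitem{Gleser81} L. J. Gleser, Estimation in a multivariate ``errors in variables'' regression model: large sample results, Ann. Statist. 9 (1981) 24--44.
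\bibitem{GVL80} G. H. Golub, C. F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17 (1980) 883--893.
\bibitem{HDP27} High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality, preprint, arXiv:2612.42617.
\bibitem{HR08} M. Hoffmann, M. Reiss, Nonlinear estimation for linear inverse problems with error in the operator, Ann. Statist. 36 (2008) 310--336.
\bibitem{PO11} S. Park, D. P. O'Leary, Implicitly-weighted total least squares, Linear Algebra Appl. 435 (2011) 560--577.
\bibitem{SVH07} D. M. Sima, S. Van Huffel, Level choice in truncated total least squares, Comput. Statist. Data Anal. 52 (2007) 1104--1118.
\bibitem{Tang19} E. Tang, A quantum-inspired classical algorithm for recommendation systems, in: Proc. 51st ACM STOC, 2019, 217--228.
\bibitem{Tropp12} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
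\bibitem{VHV91} S. Van Huffel, J. Vandewalle, The Total Least Squares Problem: Computational Aspects and Analysis, SIAM, 1991.
\bibitem{Wahl21} M. Wahl, Van Trees inequality, group equivariance, and estimation of principal subspaces, preprint, 2021.
\bibitem{XXW19} P. Xie, H. Xiang, Y. Wei, Randomized algorithms for total least squares problems, Numer. Linear Algebra Appl. 26 (2019) e2219.
\bibitem{ZWX22} Q. Zuo, Y. Wei, H. Xiang, Quantum-inspired algorithm for truncated total least squares solution, arXiv:2205.00455.
\end{thebibliography}

\end{document}
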